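# On Conditional Independence Testing With Known Regressions: Hardness Is Bell Locality

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression-based tests of conditional independence (CI) escape the impossibility theorem of Shah and Peters (2020) by assuming that two regressions are accurate. He et al. (2025) showed that, with universal kernels, exact regressions make every alternative detectable. We ask what *any* valid test can detect when only the ordinary regressions $\mathbb E[A\mid C]$ and $\mathbb E[B\mid C]$ are known. The natural guess, dependence in a conditional mean, is wrong. The undetectable alternatives are exactly those that admit a local hidden-variable model in the sense of Bell, with the signs of the residuals as settings and their magnitudes as outcomes. A single finite-sample valid test is consistent against all the others. We find the sharp strength of dependence at which the additional power appears, and the sharp amount of regression error it can survive. For general kernels, including universal ones, we construct alternatives that remain detectable with constant regression error and constant sample size as their kernel dependence measure tends to zero.

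## 1 Introduction

Testing whether $A\perp\!\!\!\perp B\mid C$ requires assumptions when $C$ is continuous. Without them, a test of finite-sample level $\alpha$ has power at most $\alpha$ against every alternative (Shah and Peters, 2020; see also Neykov et al., 2021; Kim et al., 2022). Even pointwise asymptotic level is incompatible with universal consistency (Sutherland, 2026).

A common remedy is to assume that some regressions on $C$ can be learned. The Generalized Covariance Measure (GCM; Shah and Peters, 2020) and its weighted version (Scheidegger et al., 2022) regress $A$ and $B$ on $C$ and correlate the residuals. The Projected Covariance Measure (Lundborg et al., 2024) targets general dependence in a conditional mean. The Kernel-based Conditional Independence test (KCI; Zhang et al., 2011) regresses kernel features of $A$ and $B$ instead.

He et al. (2025) put GCM and KCI in one framework, where GCM essentially corresponds to linear kernels. Their Proposition 4.1 shows that, for bounded universal kernels, knowing the true regressions gives a valid test that is consistent against every alternative. Knowing those regressions, however, means knowing both conditional distributions. For linear kernels, used in their main example, perfect regression gives only two conditional means. How much of the hardness remains then?

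One would expect exactly mean dependence to become testable. If $\mathbb E[A\mid B,C]=\mathbb E[A\mid C]$ and $\mathbb E[B\mid A,C]=\mathbb E[B\mid C]$, the population quantities behind all the covariance measures above vanish. Detecting what is left seems to require regressing some other feature on $C$, about which we have assumed nothing.

This expectation is false. In Section 3, we show that the residuals $X=A-\mathbb E[A\mid C]$ and $Y=B-\mathbb E[B\mid C]$ of conditionally independent variables satisfy

$$
\mathbb E\big[XY\operatorname{sgn}(|X|-|Y|)\big]\le \tfrac12\,\mathbb E|XY| . \tag{1}
$$

Residuals with no mean dependence in either direction can violate (1) by a factor arbitrarily close to two. It is a Bell inequality (Bell, 1964), and in Section 4 we prove that such inequalities describe exactly what can be detected. We know of no earlier test that has power against mean-independent alternatives while assuming only accurate conditional means and a moment bound.

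Section 5 shows that this extra power appears only when the dependence is strong enough, with a sharp constant of three. Section 6 studies regression errors. No doubly robust test has the extra power, yet it can survive errors of up to $1/\sqrt2$ residual standard deviations in both regressions. That section also extends the phenomenon to general kernels.

## 2 Testing With Regression Guarantees

Let $A$ and $B$ take values in standard Borel spaces, and let $C\in\mathbb R^d$. Fix measurable feature maps $\phi_A,\phi_B$ into separable Hilbert spaces. Let $m_A,m_B$ be fixed estimates of the conditional mean embeddings $\mathbb E[\phi_A(A)\mid C]$ and $\mathbb E[\phi_B(B)\mid C]$, for instance from an independent training set. The residuals are

$$
X=\phi_A(A)-m_A(C),\qquad Y=\phi_B(B)-m_B(C).
$$

From Section 3 until Theorem 6.2, $A$ and $B$ are real and the kernels are linear: $\phi_A(a)=a$ and $\phi_B(b)=b$.

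**The null hypothesis.** Even a mean cannot be tested without tail control (Bahadur and Savage, 1956). We therefore fix $M<\infty$ and consider only laws with

$$
\mathbb E\|X\|^4\le M^4,\qquad \mathbb E\|Y\|^4\le M^4 . \tag{2}
$$

Let $\mathcal N(\varepsilon_A,\varepsilon_B)$ be the set of such laws with

$$
A\perp\!\!\!\perp B\mid C,\qquad \mathbb E\big\|\mathbb E[X\mid C]\big\|^2\le\varepsilon_A^2,\qquad \mathbb E\big\|\mathbb E[Y\mid C]\big\|^2\le\varepsilon_B^2 .
$$

Thus $\mathcal N(0,0)$ describes perfect regression. Thams and Lundborg (2026) use a related declared tolerance to make a residual correlation test robust.

**Alternatives.** Throughout, $Q$ is a law satisfying (2) whose $C$-marginal $Q_C$ has no atoms, and under which $\mathbb E[X\mid C]=\mathbb E[Y\mid C]=0$. We call $Q$ *mean independent* if moreover $\mathbb E[X\mid B,C]=0$ and $\mathbb E[Y\mid A,C]=0$.

**Definition 2.1.** $Q$ is *hidden* in $\mathcal N$ if $\mathbb E_{Q^n}\psi\le\sup_{P\in\mathcal N}\mathbb E_{P^n}\psi$ for every $n$ and every test $\psi$ with values in $[0,1]$. It is *detectable* against $\mathcal N$ if, for each $\alpha\in(0,1)$, some sequence of tests has finite-sample level $\alpha$ on $\mathcal N$ and power tending to one at $Q$.

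By Chebyshev's inequality, $Q$ is detectable whenever some statistic $S(A,B,C)$ has uniformly bounded second moments on $\mathcal N\cup\{Q\}$ and $\sup_{P\in\mathcal N}\mathbb E_PS<\mathbb E_QS$.

In the other direction, we use the idea of Shah and Peters (2020) of encoding a latent variable in the fine structure of $C$. Appendix A shows that this can be done while respecting the regression guarantees exactly.

**Lemma 2.2.** *Suppose $Q$ can be extended by a standard Borel variable $W$ such that*

$$
A\perp\!\!\!\perp B\mid (C,W),\qquad \mathbb E\big\|\mathbb E[X\mid C,W]\big\|^2\le\varepsilon_A^2,\qquad \mathbb E\big\|\mathbb E[Y\mid C,W]\big\|^2\le\varepsilon_B^2 .
$$

*Then $Q$ is hidden in $\mathcal N(\varepsilon_A,\varepsilon_B)$. For real $A,B$ with linear kernels, if $Q$ has a Lebesgue density, this remains true when the null is restricted to laws with Lebesgue densities.*

## 3 Connecting GCM and Bell Inequalities

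Weighted GCM multiplies the product of residuals by a function of $C$. We will let the weight depend on the residuals as well, subject to one constraint.

**Definition 3.1.** A *rectangle* is a tuple $(x_-,x_+,y_-,y_+,c)$ with $x_-<0<x_+$ and $y_-<0<y_+$. Its *corners* are the four points $(x_s,y_t,c)$, $s,t\in\{-,+\}$. A *Bell weight* is a bounded measurable function $\omega(x,y,c)$ whose sum over the corners of every rectangle is at most zero.

**Proposition 3.2.** *If $\omega\le1$ is a Bell weight and $P\in\mathcal N(\varepsilon_A,\varepsilon_B)$, then*

$$
\mathbb E_P\big[\,|XY|\,\omega(X,Y,C)\big]\le M(\varepsilon_A+\varepsilon_B).
$$

The proof is in Appendix B. Its key observation is that reweighting a mean-zero law by $|x|$ makes the sign of $x$ a fair coin.

The weight $w(c)\operatorname{sgn}(xy)$ recovers weighted GCM. Weights $\operatorname{sgn}(x)g(y,c)$ and $\operatorname{sgn}(y)f(x,c)$ capture mean dependence. All of these have corner sums equal to zero. A different kind of example is

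$$
\omega_\circ(x,y)=2\operatorname{sgn}(xy)\operatorname{sgn}(|x|-|y|)-1 . \tag{3}
$$

Its corner sum is $2(D_+-D_-)-4$, where $D_t=\operatorname{sgn}(|x_+|-|y_t|)-\operatorname{sgn}(|x_-|-|y_t|)$. The two numbers $D_\pm$ lie both in $[0,2]$ or both in $[-2,0]$. So $\omega_\circ$ is a Bell weight, and (1) follows.

**The correspondence.** Suppose $Q(XY=0)=0$, and define a reweighted law of $(X,Y,C)$ by

$$
dQ^*=\frac{|XY|}{\mathbb E_Q|XY|}\,dQ .
$$

Read $Q^*$ as an experiment with two parties. The first has *setting* $\operatorname{sgn}X$ and *outcome* $|X|$, and the second has setting $\operatorname{sgn}Y$ and outcome $|Y|$.

The condition $\mathbb E_Q[X\mid Y,C]=0$ says exactly that, under $Q^*$, the first setting is a fair coin independent of $(Y,C)$. Mean independence is therefore the *no-signalling* condition. A rectangle assigns an outcome to each setting of each party, so a mixture of rectangles is a *local hidden-variable model* (Fine, 1982).

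In this language, (1) is a version of the inequality of Collins et al. (2002), in the ordering form of Zohren and Gill (2008). The gap between no-signalling and locality is classical (Popescu and Rohrlich, 1994), and Aubrun et al. (2021) establish its analogue for tensor products of general cones. Our contribution is to show that this gap governs CI testing, although the problem contains no experimenter and no randomized setting.

## 4 The Hardness That Survives Perfect Regression

We first combine Bell weights into one statistic. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k(z,z')=\exp(-\|\tanh z-\tanh z'\|^2)$ on $\mathbb R^{2+d}$, with $\tanh$ applied coordinatewise. Define the *Bell Covariance Measure*

$$
\mathrm{BCM}(P)=\sup\Big\{\mathbb E_P\big[|XY|\,\omega(X,Y,C)\big]:\ \omega\text{ a Bell weight},\ \|\omega\|_{\mathcal H}\le1\Big\}.
$$

Write $\mathrm{BCM}_n$ for its value at the empirical distribution of $n$ samples.

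**Theorem 4.1.** *Suppose $Q(XY=0)=0$. The following are equivalent.*

1. *$Q$ is hidden in $\mathcal N(0,0)$.*
2. *$\mathbb E_Q[|XY|\,\omega(X,Y,C)]\le0$ for every Bell weight $\omega$.*
3. *$\mathrm{BCM}(Q)=0$.*
4. *$Q^*$ is the law of a uniformly chosen corner of a random rectangle.*
5. *There is a latent $W$ with $A\perp\!\!\!\perp B\mid(C,W)$ and $\mathbb E[X\mid C,W]=\mathbb E[Y\mid C,W]=0$.*

*If these fail, then $Q$ is detectable against $\mathcal N(0,0)$.*

One test detects every alternative that is not hidden, and it does not need exact regressions.

**Proposition 4.2.** *The test that rejects when*

$$
\mathrm{BCM}_n>M(\varepsilon_A+\varepsilon_B)+\frac{M^2}{\sqrt{n\alpha}}
$$

*has finite-sample level $\alpha$ on $\mathcal N(\varepsilon_A,\varepsilon_B)$. Let $Q$ be as in Theorem 4.1 and not hidden. Run the test with tolerances tending to zero, and with a sequence of estimates that satisfy (2) under $Q$ and converge in $L^2(Q_C)$ to the regression functions of $Q$. Then its power tends to one, whatever the rates of convergence.*

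Both results are proved in Appendix C.

**Examples.** Condition 5 implies mean independence, so the test detects all mean dependence. Some dependence does remain hidden. If $X=W\zeta$ and $Y=W\zeta'$, with a shared volatility $W>0$ and independent centred noises $\zeta,\zeta'$, then condition 5 holds.

For a mean-independent law that is detectable, let $(X,Y)$ be independent of $C$ with the following probabilities, in units of $1/19$.

| | $x=-2$ | $x=-1$ | $x=1$ | $x=2$ |
|---|---|---|---|---|
| $y=2$ | 1 | 0 | 0 | 1 |
| $y=1$ | 0 | 4 | 4 | 0 |
| $y=-1$ | 2 | 0 | 4 | 0 |
| $y=-2$ | 0 | 2 | 0 | 1 |

Every row and every column has mean zero. But no rectangle has all four corners in the support, so condition 4 fails.

## 5 Weak Dependence Is Visible Only Through Means

The law in the table is far from a product. This is necessary: for weak dependence, the natural guess from the introduction is correct.

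**Theorem 5.1.** *Let $Q$ be mean independent with $Q(XY=0)=0$. Suppose the law of $(X,Y)$ given $C=c$ has a density $L_c$ with respect to the product of its marginals, and that for a measurable function $\ell$,*

$$
\ell(c)\le L_c(x,y)\le3\,\ell(c).
$$

*Then $Q$ is hidden in $\mathcal N(0,0)$. The constant $3$ cannot be increased, for any prescribed atomless centred marginals of $X$ and $Y$ satisfying (2).*

Appendix D constructs the rectangle mixture explicitly. In particular, among laws whose density ratio lies in $[\frac12,\frac32]$, exactly the mean-dependent ones are detectable. Analyses of uniformly small perturbations of independence therefore cannot reveal the extra power.

## 6 Power in the Presence of Regression Errors

The bias of GCM is bounded by the *product* of the two regression errors, whereas Proposition 3.2 involves their sum. The next result, proved in Appendix E, shows that losing the product form is unavoidable. It also determines how much error can be tolerated.

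**Theorem 6.1.**

1. *Every mean-independent $Q$ with residual variances $\sigma_A^2,\sigma_B^2>0$ is hidden in $\mathcal N(\varepsilon_A,\varepsilon_B)$ whenever*
$$
\frac{\varepsilon_A^2}{\sigma_A^2}+\frac{\varepsilon_B^2}{\sigma_B^2}\ge1 .
$$
2. *Let $M^4\ge3$ and $\eta\in(0,\frac12)$. There is a mean-independent $Q_\eta$, with $X$ and $Y$ each standard normal given $C$, such that $\mathbb E[XY\operatorname{sgn}(|X|-|Y|)]\ge1-3\eta$. It is detectable against $\mathcal N(\varepsilon_A,\varepsilon_B)$ whenever*
$$
\varepsilon_A^2+\varepsilon_B^2<1-26\eta .
$$

Letting $\eta\to0$ shows that the ellipse in part 1 is sharp.

**The cost of double robustness.** By part 1, every mean-independent law is hidden in both $\mathcal N(0,M)$ and $\mathcal N(M,0)$. A test that stays valid when one regression is exact and the other is unconstrained thus has only trivial power against $Q_\eta$. Yet two regressions, each guaranteed only to within $0.7$ standard deviations, suffice to detect $Q_\eta$ for small $\eta$.

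**General kernels.** One might suspect that all this reflects the limited expressiveness of linear kernels. Once regression errors are allowed, however, a similar gap appears for every nontrivial kernel. With exact regressions and a conditioning feature map $\phi_C$, the KCI measure is $\mathrm{KCI}=\|\mathbb E[X\otimes Y\otimes\phi_C(C)]\|^2$.

Let $p,q$ be atomless laws for $A,B$ under which the features are not almost surely constant. Let $m_A,m_B$ be constant and equal to their mean embeddings, and assume (2). Choose unit vectors $e_A,e_B$ with

$$
\kappa:=\mathbb E_p|\langle e_A,X\rangle|\ \mathbb E_q|\langle e_B,Y\rangle|>0 .
$$

**Theorem 6.2.** *For every $\eta>0$ there is a $Q$ with conditional marginals $p,q$ such that:*

1. *$\mathrm{KCI}\le\eta^2M^2$ for every conditioning kernel bounded by one.*
2. *$Q$ is hidden in both $\mathcal N(\eta,M)$ and $\mathcal N(M,\eta)$.*
3. *If $\varepsilon_A+\varepsilon_B\le\kappa/(2M)$ and $n\ge144M^4/(\kappa^2\alpha)$, some test has level $\alpha$ on $\mathcal N(\varepsilon_A,\varepsilon_B)$ and power at least $1-\alpha$ at $Q$.*

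*If both feature spaces are finite-dimensional, one can take $\eta=0$.*

The proof is in Appendix F. Neither the tolerance nor the sample size in part 3 depends on $\eta$. By contrast, consider any test that is valid whenever the product of the regression errors is at most some $b>0$. Taking $\eta=b/M$ in part 2 shows that its power at $Q$ is at most $\alpha$ for every $n$. No choice of conditioning kernel can change this.

## 7 Discussion

We determined which alternatives become testable when the two regression functions of a scalar CI problem are known. The remaining obstruction is Bell locality, which is strictly stronger than mean independence. Tests of mean dependence are complete for weak dependence, but not in general, and the additional power can only be obtained by giving up double robustness.

These results concern what is statistically possible. Our thresholds are conservative, and we have not evaluated them empirically. The weight (3) gives a linear-time statistic, but computing $\mathrm{BCM}_n$ is a convex problem with infinitely many constraints. The test in Theorem 6.2 is tailored to its alternative. Since Proposition 3.2 holds for every Bell weight at once, weights can be selected on a training split without affecting its guarantee. Doing so efficiently is a natural next step.

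## References

- G. Aubrun, L. Lami, C. Palazuelos and M. Plávala (2021). Entangleability of cones. *Geometric and Functional Analysis*.
- R. R. Bahadur and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*.
- J. S. Bell (1964). On the Einstein Podolsky Rosen paradox. *Physics*.
- J. F. Clauser, M. A. Horne, A. Shimony and R. A. Holt (1969). Proposed experiment to test local hidden-variable theories. *Physical Review Letters*.
- D. Collins, N. Gisin, N. Linden, S. Massar and S. Popescu (2002). Bell inequalities for arbitrarily high-dimensional systems. *Physical Review Letters*.
- A. Fine (1982). Hidden variables, joint probability, and the Bell inequalities. *Physical Review Letters*.
- Z. He, R. Pogodin, Y. Li, N. Deka, A. Gretton and D. J. Sutherland (2025). On the hardness of conditional independence testing in practice. *NeurIPS*.
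- I. Kim, M. Neykov, S. Balakrishnan and L. Wasserman (2022). Local permutation tests for conditional independence. *Annals of Statistics*.
- A. R. Lundborg, I. Kim, R. D. Shah and R. J. Samworth (2024). The projected covariance measure for assumption-lean variable significance testing. *Annals of Statistics*.
- M. Neykov, S. Balakrishnan and L. Wasserman (2021). Minimax optimal conditional independence testing. *Annals of Statistics*.
- I. Pinelis (2009). Optimal two-value zero-mean disintegration of zero-mean random variables. *Electronic Journal of Probability*.
- S. Popescu and D. Rohrlich (1994). Quantum nonlocality as an axiom. *Foundations of Physics*.
- C. Scheidegger, J. Hörrmann and P. Bühlmann (2022). The weighted generalised covariance measure. *Journal of Machine Learning Research*.
- R. D. Shah and J. Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*.
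- I. Steinwart and A. Christmann (2008). *Support Vector Machines*. Springer.
- D. J. Sutherland (2026). Conditional independence is not (quite) pointwise testable. arXiv:2609.24221.
- N. Thams and A. R. Lundborg (2026). Embedding-bias in conditional independence testing. arXiv:2610.11584.
- K. Zhang, J. Peters, D. Janzing and B. Schölkopf (2011). Kernel-based conditional independence test and application in causal discovery. *UAI*.
- S. Zohren and R. D. Gill (2008). Maximal violation of the Collins–Gisin–Linden–Massar–Popescu inequality for infinite dimensional states. *Physical Review Letters*.

## A Hiding a Latent Variable

*Proof of Lemma 2.2.* Realize the conditional law of $W$ given $C$ as a measurable function of $C$ and an independent uniform variable $U$. This gives probability kernels $p_{c,u},q_{c,u}$ with

$$
Q=\iint p_{c,u}\otimes q_{c,u}\otimes\delta_c\;du\,Q_C(dc).
$$

Let $e(c,u)\in\mathbb R^4$ list $\|\mathbb EX\|^2$, $\|\mathbb EY\|^2$, $\mathbb E\|X\|^4$ and $\mathbb E\|Y\|^4$ under the component indexed by $(c,u)$. Its mean $\bar e$ is coordinatewise at most $(\varepsilon_A^2,\varepsilon_B^2,M^4,M^4)$.

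**A random conditionally independent law.** We use a collision argument, as in earlier hardness proofs (Neykov et al., 2021; Kim et al., 2022). Partition $\mathbb R^d$ into $N$ cells of $Q_C$-mass $1/N$. Give the cells independent uniform labels, and let $u_N(c)$ be the label of the cell containing $c$. The random law

$$
P_N=\int p_{c,u_N(c)}\otimes q_{c,u_N(c)}\otimes\delta_c\;Q_C(dc)
$$

satisfies $A\perp\!\!\!\perp B\mid C$. If $C_1,\dots,C_n$ lie in distinct cells, their labels are independent and uniform. So for every test $\psi$,

$$
\big|\mathbb E\,[\mathbb E_{P_N^n}\psi]-\mathbb E_{Q^n}\psi\big|\le n^2/(2N). \tag{4}
$$

For integrable $F$, we also have

$$
\int F(c,u_N(c))\,Q_C(dc)\to\mathbb EF(C,U)\quad\text{in }L^1. \tag{5}
$$

Indeed, the left side has the stated mean, and for bounded $F$ its variance is at most $\|F\|_\infty^2/N$. Truncation gives the general case.

**Meeting the constraints exactly.** Put $z=e-\bar e$ and $z_N(c)=z(c,u_N(c))$. Let $V$ be the smallest subspace containing $z(C,U)$ almost surely. By Fubini's theorem, almost surely $z_N(c)\in V$ for $Q_C$-almost every $c$. If $V=\{0\}$, then $P_N$ already lies in the null and (4) finishes the proof.

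Otherwise, (5) gives, in probability,

$$
b_N:=\int z_N\,dQ_C\to0,\qquad \Gamma_N:=\int\frac{z_Nz_N^\top}{1+\|z_N\|}\,dQ_C\to\mathbb E\frac{zz^\top}{1+\|z\|}.
$$

The last matrix is positive definite on $V$. Hence $\theta_N=(\Gamma_N|_V)^{-1}b_N$ exists with probability tending to one, and tends to zero in probability.

When $\|\theta_N\|\le\frac12$, let $\tilde P_N$ be the probability measure proportional to $w_N(c)P_N$, where

$$
w_N=1-\frac{\langle\theta_N,z_N\rangle}{1+\|z_N\|}.
$$

This reweighting preserves the conditional laws given $C$. Also $\int w_Nz_N\,dQ_C=b_N-\Gamma_N\theta_N=0$, so the four constrained quantities equal $\bar e$ under $\tilde P_N$. Thus $\tilde P_N\in\mathcal N(\varepsilon_A,\varepsilon_B)$.

Since $|w_N-1|\le\|\theta_N\|$, the total variation distance between $P_N$ and $\tilde P_N$ is at most $2\|\theta_N\|$. With probability tending to one, therefore,

$$
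\mathbb E_{P_N^n}\psi\le\sup_{P\in\mathcal N(\varepsilon_A,\varepsilon_B)}\mathbb E_{P^n}\psi+2n\|\theta_N\|.
$$

Take expectations, using $\psi\le1$ on the remaining event, and let $N\to\infty$ in (4).

**Densities.** In the linear case, let $\zeta,\zeta'$ be independent and uniform on $[-1,1]$. For $\gamma\in(0,1)$, replace the residuals by $(1-\gamma)X+\gamma M\zeta$ and $(1-\gamma)Y+\gamma M\zeta'$. The new law satisfies (2) by Minkowski's inequality, and satisfies the hypothesis with the same $W$.

If $Q$ has a Lebesgue density, so do all nulls constructed above from the new law. Moreover, the new law tends to $Q$ in total variation as $\gamma\to0$, because dilation and translation are continuous in $L^1$. For each fixed $n$, the bound on power passes to this limit. ∎

## B The Rectangle Inequality

We prove a slightly more general statement, for use in Appendices E and F.

**Lemma B.1.** *Let $A,B$ be independent and let $u(A),v(B)$ be real and integrable. Write $r=\mathbb E|u|$, $r'=\mathbb E|v|$, $\delta=|\mathbb Eu|$ and $\delta'=|\mathbb Ev|$. Let $\omega(a,b)\le1$ be bounded and measurable, with $\sum_{s,t}\omega(a_s,b_t)\le0$ whenever $u(a_-)<0<u(a_+)$ and $v(b_-)<0<v(b_+)$. Then*

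$$
\mathbb E[|uv|\,\omega]\le rr'-(r-\delta)(r'-\delta')\le\delta r'+r\delta' .
$$

*Proof.* Let $u_\pm=\mathbb E\max(\pm u,0)$, and define $v_\pm$ similarly. Then $\min_su_s=(r-\delta)/2$ and $\min_tv_t=(r'-\delta')/2$. If either minimum is zero, the first inequality follows from $\omega\le1$.

Otherwise, let $p_\pm$ be the law of $A$ reweighted by $\max(\pm u,0)/u_\pm$, and define $q_\pm$ similarly. Put $\omega_{st}=\int\omega\,d(p_s\otimes q_t)\le1$. Integrating the hypothesis against $p_-\otimes p_+\otimes q_-\otimes q_+$ gives $\sum_{s,t}(1-\omega_{st})\ge4$. Hence

$$
\mathbb E[|uv|\,\omega]=rr'-\sum_{s,t}u_sv_t(1-\omega_{st})\le rr'-(r-\delta)(r'-\delta').
$$

Expanding the product gives the second inequality. ∎

*Proof of Proposition 3.2.* Apply Lemma B.1 conditionally on $C$, with $u=X$ and $v=Y$. By the Cauchy–Schwarz and Jensen inequalities, $\mathbb E[\delta r']\le\varepsilon_A(\mathbb EY^2)^{1/2}\le M\varepsilon_A$. Likewise $\mathbb E[r\delta']\le M\varepsilon_B$. ∎

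## C The Characterization and the BCM Test

*Proof of Theorem 4.1.*

**(1 ⇒ 2).** Suppose a Bell weight violates condition 2, and rescale it so that $|\omega|\le1$. The statistic $|XY|\omega$ has second moment at most $M^4$. Its mean is positive under $Q$ and, by Proposition 3.2, nonpositive on $\mathcal N(0,0)$. So $Q$ is detectable, and hence not hidden. This also proves the theorem's last sentence.

**(2 ⇒ 3).** This is immediate, since zero is a Bell weight.

**(3 ⇒ 4).** Let $\mathcal Z=[-\infty,\infty]^{2+d}$. Functions in $\mathcal H$ extend continuously to $\mathcal Z$. They are uniformly dense in $C(\mathcal Z)$, because the Gaussian kernel is universal on $[-1,1]^{2+d}$ (Steinwart and Christmann, 2008, Section 4.6).

Temporarily allow rectangles to have zero or infinite coordinates, so that they form a compact space. Let $\mathcal L$ be the set of laws of a uniformly chosen corner of such a random rectangle. It is convex and weakly compact, being a continuous affine image of the probability measures on a compact metric space.

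Suppose $Q^*\notin\mathcal L$. By Hahn–Banach separation and subtraction of a constant, some $\omega\in C(\mathcal Z)$ has

$$
\max_{R\in\mathcal L}\int\omega\,dR<0<\int\omega\,dQ^* .
$$

By density, we may take $\omega\in\mathcal H$. The left inequality makes it a Bell weight, so $\mathrm{BCM}(Q)>0$.

Condition 3 therefore gives $Q^*\in\mathcal L$. Finally, $Q^*$ gives no mass to points with $xy=0$ or with an infinite coordinate. So almost every rectangle in the mixture is a rectangle in the original sense.

**(4 ⇒ 5).** We use the classical two-point laws of mean zero (see Pinelis, 2009). Let $\Lambda$ be the law of the rectangle, and define

$$
\nu=\frac{\delta_{x_-}}{|x_-|}+\frac{\delta_{x_+}}{|x_+|},\qquad \nu'=\frac{\delta_{y_-}}{|y_-|}+\frac{\delta_{y_+}}{|y_+|}.
$$

Both measures have first moment zero. Since $Q(XY=0)=0$, undoing the reweighting shows that the law of $(X,Y,C)$ under $Q$ is

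$$
\frac{\mathbb E_Q|XY|}{4}\int\nu\otimes\nu'\otimes\delta_c\;d\Lambda .
$$

Normalize $\nu$ and $\nu'$, and absorb their masses and the leading constant into the mixing measure. That measure has total mass one because $Q$ does. Take $W$ to be the rectangle.

**(5 ⇒ 1).** This is Lemma 2.2. ∎

*Proof of Proposition 4.2.* Let $\Phi$ be the feature map of $\mathcal H$. It is continuous and has norm one. Put $v_P=\mathbb E_P[|XY|\Phi(X,Y,C)]$, and let $v_n$ be its empirical version. Then

$$
|\mathrm{BCM}_n-\mathrm{BCM}(P)|\le\|v_n-v_P\|,\qquad \mathbb E\|v_n-v_P\|^2\le M^4/n .
$$

Every $\omega$ in the unit ball satisfies $|\omega|\le1$. So Proposition 3.2 gives $\mathrm{BCM}(P)\le M(\varepsilon_A+\varepsilon_B)$ on the null, and Markov's inequality proves the level.

For consistency, let $X,Y$ be the true residuals under $Q$, and let $\hat X,\hat Y$ be those from the $n$th pair of estimates. The distance between the corresponding population vectors is at most

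$$
\mathbb E|\hat X\hat Y-XY|+\mathbb E\big[|XY|\,\|\Phi(\hat X,\hat Y,C)-\Phi(X,Y,C)\|\big].
$$

The first term vanishes by $L^2$ convergence, and the second by dominated convergence. Together with the sampling bound, this gives $\mathrm{BCM}_n\to\mathrm{BCM}(Q)>0$ in probability. The threshold tends to zero. ∎

## D The Constant Three

*Proof of Theorem 5.1.* Fix $c$, and let $p,q$ be the conditional laws of $X,Y$. Both have mean zero. Let $p_\pm$ be the normalized restrictions of $|x|\,p(dx)$ to the two half-lines, and define $q_\pm$ similarly.

Write $L_c=\ell(c)(1+2g)$ with $0\le g\le1$. The conditional law under $Q^*$ is then proportional to

$$
\sum_{s,t}(1+2g)\;p_s\otimes q_t .
$$

It suffices to construct a nonnegative measure on $(x_-,x_+,y_-,y_+)$ whose $(x_s,y_t)$-marginal is $(1+2g)\,p_s\otimes q_t$ for all $s,t$. Our formulas will be jointly measurable in $c$, so mixing over $c$ then gives condition 4 of Theorem 4.1.

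Mean independence gives $\int y\,g(x,y)\,q(dy)=0$ and $\int x\,g(x,y)\,p(dx)=0$ almost everywhere. Consequently,

$$
\pi(x)=\int g(x,y)\,q_t(dy),\qquad \pi'(y)=\int g(x,y)\,p_s(dx),\qquad \bar g=\int g\,d(p_s\otimes q_t)
$$

do not depend on $s$ or $t$. Abbreviate $g_t=g(x,y_t)$ and $\pi=\pi(x)$, and define

$$
Z(x,y_-,y_+)=2(g_--\pi)(g_+-\pi),\qquad \bar Z_s(y_-,y_+)=\int Z\,p_s(dx),
$$

$$
G_s(x,y_-,y_+)=1+2g_-+2g_+-2\pi+Z+\bar Z_{-s}.
$$

These functions have three properties.

**(a) Nonnegativity.** Both factors in $Z$ lie in $[-\pi,1-\pi]$, so $Z\ge-2\pi(1-\pi)\ge-\frac12$. Hence $\bar Z_{-s}\ge-\frac12$. The other terms of $G_s$ sum to

$$
1-2\pi(1-\pi)+2(1-\pi)(g_-+g_+)+2g_-g_+\ \ge\ \tfrac12 .
$$

**(b) Correct pair marginals.** Both $Z$ and $\bar Z_{-s}$ integrate to zero in either $y$ coordinate. Therefore $\int G_s\,q_{-t}(dy_{-t})=1+2g(x,y_t)$.

**(c) A common marginal.** The function

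$$
F(y_-,y_+):=\int G_s\,p_s(dx)=1+2\pi'(y_-)+2\pi'(y_+)-2\bar g+\bar Z_-+\bar Z_+
$$

does not depend on $s$.

Now take the measure with density

$$
\frac{G_-(x_-,y_-,y_+)\,G_+(x_+,y_-,y_+)}{F(y_-,y_+)}
$$

with respect to $p_-\otimes p_+\otimes q_-\otimes q_+$, setting the density to zero where $F=0$. On that set, each $G_s$ vanishes almost everywhere by (a) and (c). Integrating out $x_{-s}$ leaves $G_s$. Integrating out $y_{-t}$ then leaves $1+2g(x_s,y_t)$, as required.

**Sharpness.** Apply Lemma F.1 below with linear kernels, $\eta=0$ and $\theta\in(\frac12,1)$. It gives a mean-independent law with the prescribed marginals that is detectable against $\mathcal N(0,0)$. Its density ratio takes the values $1\pm\theta$, and $(1+\theta)/(1-\theta)\to3$ as $\theta\downarrow\frac12$. ∎

## E The Tolerance Ellipse

*Proof of Theorem 6.1, part 1.* Choose $\lambda\in[0,1]$ with $\lambda\sigma_A^2\le\varepsilon_A^2$ and $(1-\lambda)\sigma_B^2\le\varepsilon_B^2$. Toss an independent coin with heads probability $\lambda$. Let $W$ record the coin, together with $A$ on heads and $B$ on tails.

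Given $(C,W)$, one variable is constant, so the two are conditionally independent. By mean independence, $(\mathbb E[X\mid C,W],\mathbb E[Y\mid C,W])$ equals $(X,0)$ on heads and $(0,Y)$ on tails. The squared errors are $\lambda\sigma_A^2$ and $(1-\lambda)\sigma_B^2$, so Lemma 2.2 applies. ∎

*Proof of part 2.*

**The alternative.** Put $\tau_k=(1+\eta)^k$ for $k\in\mathbb Z$. Let $K$ be distributed as the index of the interval $[\tau_k,\tau_{k+1})$ containing a half-normal variable. Let $H_k$ be the strictly increasing quantile function of the half-normal law conditioned on that interval.

Independently draw $U$ uniform on $[0,1)$ and $D$ uniform on $[-\eta,\eta]$. Set

$$
U'=(U-D)\bmod1,\qquad R=H_K(U),\qquad R'=H_K(U').
$$

Both $R$ and $R'$ are half-normal and at least $\tau_K$. We can thus draw $J\in\{-1,1\}$ with

$$
\mathbb E[J\mid K,U,D]=\operatorname{sgn}(D)\,\frac{\tau_K^2}{RR'} .
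$$

Let $\xi$ be an independent fair sign. Define $X=\xi R$ and $Y=\xi JR'$, independently of $C$. The sign $\xi'=\xi J$ is also fair and independent of $(K,U,D,J)$, so both residuals are standard normal. Furthermore,

$$
\mathbb E[Y\mid\xi,K,U]=\xi\,\frac{\tau_K^2}{R}\,\mathbb E\operatorname{sgn}D=0,\qquad
\mathbb E[X\mid\xi',K,U']=\xi'\,\frac{\tau_K^2}{R'}\,\mathbb E\operatorname{sgn}D=0 .
$$

The second identity uses that $D$ is independent of $(K,U')$. Hence this law $Q_\eta$ is mean independent.

We have $\operatorname{sgn}(R-R')=\operatorname{sgn}D$ unless $U-D\notin[0,1)$, in which case the sign is reversed. That event has probability $\mathbb E|D|=\eta/2$ and is independent of $K$. Since $\tau_K\ge R/(1+\eta)$,

$$
\mathbb E[XY\operatorname{sgn}(|X|-|Y|)]=(1-\eta)\,\mathbb E\tau_K^2\ge(1-\eta)^3\ge1-3\eta . \tag{6}
$$

Also $\mathbb E|XY|\le1$ and $\mathbb E(|X|-|Y|)^2\le\eta^2\,\mathbb E\tau_K^2\le\eta^2$.

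**The statistic.** With $\omega_\circ$ from (3), let

$$
S=4|XY|\,\omega_\circ(X,Y)-(3+\eta)|XY|-\frac{(|X|-|Y|)^2}{4\eta}.
$$

Its second moment is uniformly bounded under (2). By (6),

$$
\mathbb E_{Q_\eta}S\ge8(1-3\eta)-(7+\eta)-\eta/4\ge1-26\eta .
$$

It remains to show that $\mathbb E_PS\le\varepsilon_A^2+\varepsilon_B^2$ on the null. Condition on $C$, use the notation of Lemma B.1 with $u=X$ and $v=Y$, and put $\rho=\min(r,r')$. We claim that

$$
4(r-\delta)(r'-\delta')\ge\rho^2-\delta^2-\delta'^2 . \tag{7}
$$

The left side is nonnegative, so assume the right side is positive. Then $r-\delta\ge\rho-\delta\ge(\rho^2-\delta^2)/(2\rho)>0$, and similarly for $r'-\delta'$. Multiplying these bounds proves (7).

Next, using $\rho|r-r'|\le\eta\rho^2+(r-r')^2/(4\eta)$, the bound $\rho^2\le rr'$, and Jensen's inequality,

$$
\rho^2=rr'-\rho|r-r'|\ \ge\ (1-\eta)rr'-\frac{\mathbb E[(|X|-|Y|)^2\mid C]}{4\eta}. \tag{8}
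$$

Conditional independence gives $\mathbb E[|XY|\mid C]=rr'$. Combining Lemma B.1 with (7) and (8) yields $\mathbb E_P[S\mid C]\le\delta^2+\delta'^2$. Averaging over $C$ finishes the proof. ∎

## F Construction for General Kernels

We embed the box of Popescu and Rohrlich (1994) in the joint law, and detect it with the inequality of Clauser et al. (1969). We use Lyapunov's convexity theorem in the following form. On an atomless finite measure space, for every integrable $\mathbb R^k$-valued function $F$, there is a measurable $f$ with values in $\{-1,1\}$ and $\int fF=0$.

**Lemma F.1.** *In the setting of Theorem 6.2, fix $\theta\in[0,1]$ and $\eta>0$. There are a law $Q$ and a statistic $T$, with $|T|\le3\|X\|\|Y\|$, such that:*

- *Under $Q$, the pair $(A,B)$ is independent of $C$, has marginals $p,q$, and has a density with values in $\{1-\theta,1+\theta\}$ relative to $p\otimes q$.*
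- *Both $\mathbb E_Q\|\mathbb E_Q[X\mid B,C]\|^2$ and $\mathbb E_Q\|\mathbb E_Q[Y\mid A,C]\|^2$ are at most $\eta^2$.*
- *$\mathbb E_QT=(2\theta-1)\kappa$, while $\mathbb E_PT\le M(\varepsilon_A+\varepsilon_B)$ for all $P\in\mathcal N(\varepsilon_A,\varepsilon_B)$.*

*For finite-dimensional features, $\eta=0$ is allowed.*

*Proof.* Put $u=\langle e_A,X\rangle$ and $v=\langle e_B,Y\rangle$. These are functions of $a$ and of $b$ respectively. Choose a finite-rank orthogonal projection $\Pi$ with $\Pi e_A=e_A$ and $\mathbb E_p\|(I-\Pi)X\|^2\le\eta^2$. In finite dimensions, take $\Pi=I$.

Apply Lyapunov's theorem to $(1,\Pi X)$ separately on $\{u>0\}$ and $\{u\le0\}$. This gives $f(a)\in\{-1,1\}$ such that $f$ and $f\,\Pi X$ have $p$-integral zero on each of the two sets. So does $f|u|$, since $|u|=\pm\langle e_A,\Pi X\rangle$ with a constant sign on each set. Construct $g(b)$ in the same way, and set

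$$
h(a,b)=f(a)\,g(b)\,\big(1-2\cdot\mathbf 1\{u(a)\le0,\ v(b)\le0\}\big).
$$

For each fixed $b$, the functions $h$, $h\,\Pi X$ and $h|u|$ have $p$-integral zero. The symmetric statements hold for each fixed $a$.

Let $(A,B)$ have law $(1+\theta h)\,p\otimes q$, independently of $C$. Its marginals are $p,q$, and $\mathbb E[\Pi X\mid B,C]=0$. Jensen's inequality gives

$$
\mathbb E\big\|\mathbb E[X\mid B,C]\big\|^2\le\mathbb E\|(I-\Pi)X\|^2\le\eta^2,
$$

and the same argument applies to $Y$.

Define $T=|uv|(2h-1)$. Since $h^2=1$,

$$
\mathbb E_QT=\int|uv|\,\big(2\theta-1+(2-\theta)h\big)\,d(p\otimes q)=(2\theta-1)\kappa .
$$

Whenever $u(a_-)<0<u(a_+)$ and $v(b_-)<0<v(b_+)$,

$$
\sum_{s,t}h(a_s,b_t)=f(a_+)\big(g(b_+)+g(b_-)\big)+f(a_-)\big(g(b_+)-g(b_-)\big)\le2 .
$$

So $2h-1$ satisfies the hypothesis of Lemma B.1. Apply that lemma conditionally on $C$. Since $|\mathbb E[u\mid C]|\le\|\mathbb E[X\mid C]\|$ and $|u|\le\|X\|$, and likewise for $v$, the null bound follows as in Proposition 3.2. ∎

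*Proof of Theorem 6.2.* Take $\theta=1$ in Lemma F.1.

For part 1, independence from $C$ and $\|\mathbb E\phi_C(C)\|\le1$ give

$$
\sqrt{\mathrm{KCI}}\le\|\mathbb E[X\otimes Y]\|=\big\|\mathbb E\big[\mathbb E[X\mid B,C]\otimes Y\big]\big\|\le\eta M .
$$

Part 2 is Lemma 2.2 with $W=B$ and with $W=A$.

For part 3, reject when the sample mean of $T$ exceeds $3\kappa/4$. The mean of $T$ is at most $\kappa/2$ under the null and equals $\kappa$ under $Q$. In both cases $\mathbb ET^2\le9M^4$. By Chebyshev's inequality, both error probabilities are at most $144M^4/(n\kappa^2)\le\alpha$. ∎
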